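\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dF}{\mathrm DF}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
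\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Long-time approximation with few data resets]{Long-Time Trajectory Approximation with Few Data Resets:\\ A Two-Thirds Law for Analytic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learned model of a chaotic system is kept accurate over long horizons by resetting its state from data. The model predictive guarantee for semi-autonomous neural ODEs uses a number of resets proportional to the horizon $T$. We determine how many are needed when the target is unknown, analytic in the state and periodic in time, and the resets are the only data. In dimension $d$, a cutting-plane strategy meets any fixed tolerance along every bounded trajectory with $O(T^{d/(d+1)})$ resets. This exponent is optimal for every $d\ge2$. In the plane it is attained by every system of positive topological entropy: any strategy that guarantees a small tolerance near such a system needs $T^{2/3}(\log T)^{-7}$ resets on some of its trajectories, whatever its Lyapunov exponents and fractal dimensions. The lower bound constructs an analytic perturbation of the target that reproduces every observation exactly and then leaves the trajectory.
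\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and motivation}
An approximate model soon loses a chaotic trajectory unless it is told the true state again. Consider a target system
\begin{equation}\label{eq:target}
 \dot x=f(t,x),\qquad x(t)\in\R^d,
\end{equation}
and its approximation by the semi-autonomous neural ODE (SA-NODE) of \cite{LLLZ},
\begin{equation}\label{eq:sanode}
 \dot x=\sum_{i=1}^P W_i\circ\boldsymbol\sigma(A_i^1x+A_i^2t+B_i),
\end{equation}
where $\circ$ is the componentwise product and $\boldsymbol\sigma$ is the componentwise ReLU. Li and Matzakos \cite{LM} obtain an error bound that is uniform in time by a model predictive strategy. They divide $[0,T]$ into $N$ windows, fit one network on each, and restart each network from the true state. Such a restart is a \emph{data reset}. Their guarantee \cite[Theorem~3.5]{LM} concerns windows of bounded length, so $N$ is at least proportional to $T$, and the training data cover the whole horizon. They ask whether adaptive partitions obey a law $N\le cT+C$, with $c$ set by Lyapunov exponents \cite[Problem~6.2]{LM}.

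A linear law is natural for a model of fixed accuracy. But each reset is also a sample of the dynamics. A model that learns from its own resets improves, and its windows get longer. This leads to the question studied here.

\smallskip
\emph{If the target is unknown and the resets are the only data, how many resets are needed to stay within $\eps$ of a trajectory up to time $T$?}
\smallskip

We answer it for targets that are analytic in $x$ and periodic in $t$, with known period. This class includes analytic autonomous fields and the four benchmark fields of \cite{LM}.

\subsection{Main results}
We write $N(T)$ for the number of resets in $[0,T]$.

\begin{itemize}
\item \emph{A power saving for every target.}
Algorithm~\ref{alg:cut} starts with no training data and knows only bounds on the size and the analyticity radius of $f$. Along every trajectory in a given ball, its prediction $\hat x$ satisfies
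\begin{equation}\label{eq:main-upper}
 \sup_{0\le t<T}|\hat x(t)-x(t)|\le\eps,\qquad N(T)\le C\,T^{d/(d+1)}
\end{equation}
(Theorem~\ref{thm:upper}). No stability, hyperbolicity or ergodicity is assumed. The prediction can be delivered by a composite SA-NODE with the same resets (Corollary~\ref{cor:sanode}).

\item \emph{The two-thirds law.}
Let $d=2$ and let $f$ have positive topological entropy. Let $N_f^*(T)$ be the least number of resets that a strategy guaranteed on the class can achieve on the worst trajectory of $f$. For small $\eps$ and large $T$,
\begin{equation}\label{eq:main-law}
 T^{2/3}(\log T)^{-7}\le N_f^*(T)\le C\,T^{2/3}
\end{equation}
(Theorem~\ref{thm:plane}). The lower bound holds for all architectures and all adaptive choices of reset times. It persists if $f$ is known in advance to any fixed accuracy.

\item \emph{Optimality in every dimension.}
For every $d\ge2$, the exponent in \eqref{eq:main-upper} cannot be lowered (Corollary~\ref{cor:sharp}).
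\end{itemize}

The exponent has a simple reading. With $n$ samples, an analytic map of $d$ variables can be learned to accuracy $\exp(-cn^{1/d})$. This buys windows of length $n^{1/d}$, and the total cost $n+Tn^{-1/d}$ is smallest for $n\approx T^{d/(d+1)}$.

\subsection{Novelties}
For the practice of learning dynamics, \eqref{eq:main-upper} shows that a uniform guarantee is compatible with an observation rate that decays polynomially in time. By \eqref{eq:main-law}, the worst-case exponent in the plane is the same for all chaotic systems, including those whose chaos is confined to a very thin horseshoe.

For approximation theory, the main contribution is the lower bound. It requires a second field that agrees \emph{exactly} with all the observations. Analytic perturbations cannot be localized, and an observation made after a long window is a nonlinear and badly conditioned constraint. One can make the constraints linear by asking the perturbation to vanish at all $T$ points of the stroboscopic orbit. The dimension count then leads only to $T^{1-1/d}$, that is, to $T^{1/2}$ in the plane. We impose vanishing at $O(N\log^4T)$ points. Elsewhere we let the perturbed trajectory drift, and we steer it back exactly before each observation.

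\subsection{Related works}
Farmer and Sidorowich \cite{FS} proposed scaling laws for local forecasts of chaotic series, in which the horizon is logarithmic in the amount of data. Viswanath, Liang and Serkh \cite{VLS} relate a logarithmic horizon to entropy through recurrence. Windows of that length would reduce the reset count only to order $T/\log T$. Li and Sanz-Alonso \cite{LS} prove tracking guarantees for learned surrogates under observation that is continuous in time.

Scheduling the next measurement from the past ones is the principle of self-triggered control \cite{HJT}. Event-triggered learning \cite{ST,UH} updates a model when it becomes unreliable, in order to save communication or data. Data-rate theorems \cite{MP,LiM} count the bits needed to estimate the state of a known system. We are not aware of an earlier determination of the number of observations needed to track an unknown analytic system.

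The upper bound uses the classical volume argument for cutting planes. Requesting a sample only where the consistent models disagree is the idea behind \cite{LLW} and is related to the eluder dimension \cite{RVR}. The lower bound is an adversary argument in the sense of \cite{TWW}. It uses Katok's horseshoes \cite{Katok} and the Green operator of shadowing theory \cite{KH}. Our polynomial inequalities on horseshoes are of the type studied for friendly measures \cite{KLW} and in pluripotential theory \cite{Klimek}. Their proof adapts the idea of Logunov's simplex lemma \cite{Logunov}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the targets and the strategies. Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and the lower bound. Section~\ref{sec:concl} discusses limits and open problems. All proofs are collected in Appendix~\ref{app}.

\section{Preliminaries: analytic targets and trackers}\label{sec:prelim}

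\subsection{The target class}
Fix a closed ball $\Omega\subset\R^d$ and $\varrho,M>0$, and let $\Omega_\varrho:=\{z\in\C^d:\dist(z,\Omega)<\varrho\}$. The class $\cA=\cA(\Omega,\varrho,M)$ consists of the continuous fields $f:\R\times\Omega_\varrho\to\C^d$ that are $1$-periodic in $t$, holomorphic in $x$, real for real $x$, and bounded by $M$. We call $f$ \emph{interior} if it extends to an element of $\cA(\Omega,\varrho',M')$ with $\varrho'>\varrho$ and $M'<M$.

Let $\Phi_t$ be the flow of \eqref{eq:target} from time $0$, and let $F:=\Phi_1$ be the stroboscopic map. An \emph{admissible trajectory} is a solution $x:[0,T]\to\Omega$ with $T\in\mathbb N$. We write $x_j:=x(j)$. Put
\[
 L_0:=e^{2M/\varrho},\qquad \varrho_1:=\frac{\varrho}{2L_0},\qquad B:=\sup_{z\in\Omega_\varrho}|z|.
\]
The inequalities of Cauchy and Gr\"onwall give, for $j<T$ and $z\in\C^d$,
\begin{equation}\label{eq:gronwall}
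 |\Phi_t(z)-x(j+t)|\le L_0|z-x_j|\qquad\text{if } |z-x_j|<\varrho_1,\ 0\le t\le1 .
\end{equation}
So $F$ is holomorphic and bounded by $B$ on the complex ball of radius $\varrho_1$ around $x_j$.

\subsection{Trackers}
The next definition places no restriction on the model or on the computation.

\begin{definition}[tracker]
A \emph{tracker} produces reset times $0=\tau_0<\tau_1<\cdots$ and a prediction $\hat x$. At time $\tau_k$ it receives $x(\tau_k)$. The next time $\tau_{k+1}\in(\tau_k,\infty]$ and the restriction of $\hat x$ to $[\tau_k,\tau_{k+1})$ are functions of $x(\tau_0),\dots,x(\tau_k)$. We set $N(T):=\#\{k:\tau_k\le T\}$.

The tracker is \emph{$\eps$-accurate on} $\mathcal B\subset\cA$ if, for every admissible trajectory $x:[0,T]\to\Omega$ of every field in $\mathcal B$, we have $N(T)<\infty$ and $|\hat x-x|\le\eps$ on $[0,T)$.
\end{definition}

Every observed state counts as a reset, including those used only for learning. The tracker does not see its error between resets.

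\section{The cutting-plane strategy}\label{sec:upper}

The strategy maintains a polytope of local polynomial models of $F$. It asks for data when its error bound becomes too large, or when the models disagree by more than that bound can explain.

\subsection{The algorithm}
For a horizon $T$ set
\begin{gather*}
 h:=\frac{\varrho_1}{4\sqrt d},\qquad \eps_1:=\min\Bigl\{\frac h2,\frac{\eps}{6L_0}\Bigr\},\qquad n_\eps:=\Bigl\lceil\frac{2M}\eps\Bigr\rceil,\\
 m:=\lceil T^{1/(d+1)}\rceil,\qquad \gamma:=d\,2^{d+1-m}B,\qquad \delta:=2^{-m/2}.
\end{gather*}
Partition $\R^d$ into cubes $Q$ of side $h$. Let $c_Q$ be the center of $Q$, and let $Q^*$ be the closed concentric cube of side $2h$. A \emph{model} on $Q$ is a polynomial map $P:\R^d\to\R^d$ in the variable $u=(x-c_Q)/(2h)$, of degree less than $m$ in each coordinate, with coefficients in $[-2B,2B]$. Since $|u|_\infty\le\frac12$ on $Q^*$, all models are $L$-Lipschitz there, with $L\ge1$ independent of $m$.

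The polytope $\cV_Q$ initially contains all models on $Q$. Its \emph{spread} at $y$ is
\[
 v_Q(y):=\sum_{i=1}^d\Bigl(\max_{P\in\cV_Q}P_i(y)-\min_{P\in\cV_Q}P_i(y)\Bigr).
\]
To predict between integer times, we also partition $\R^d$ into cubical \emph{cells} of diameter $\eps_1$ and keep one sampled period for each visited cell.

\begin{algorithm}[ht]
\caption{Tracking with cutting planes}\label{alg:cut}
\begin{algorithmic}[1]
\State reset at time $0$;\quad $y\gets x_0$;\quad $r\gets0$
\For{$j=0,\dots,T-1$}
 \If{the cell containing $y$ has no record}
  \State reset at the times $j+i/n_\eps$, $0\le i<n_\eps$, and store these states as its record
 \EndIf
 \State on $[j+i/n_\eps,\,j+(i+1)/n_\eps)$, predict entry $i$ of that record
 \State $Q\gets$ the cube containing $y$;\quad $r^+\gets Lr+v_Q(y)+d\gamma$
 \If{$v_Q(y)>2dLr+\delta$ \textbf{or} $r^+>\eps_1$}
  \State reset at the times $j$ and $j+1$
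  \State $\cV_Q\gets\{P\in\cV_Q:|P(x_j)-x_{j+1}|_\infty\le\gamma\}$;\quad $y\gets x_{j+1}$;\quad $r\gets0$
 \Else
  \State $y\gets P(y)$ for some $P\in\cV_Q$;\quad $r\gets r^+$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Both tests of step $j$ use only data from earlier steps, so each reset can be scheduled in advance. To remove the dependence on the horizon, we run the algorithm afresh on consecutive intervals of lengths $1,2,4,\dots$.

\subsection{Error analysis}

\begin{theorem}[sublinear reset count]\label{thm:upper}
For every $\eps>0$, the tracker just described is $\eps$-accurate on $\cA$. On every admissible trajectory $x:[0,T]\to\Omega$ it satisfies
\[
 N(T)\le C\,T^{d/(d+1)},
\]
where $C$ depends only on $(d,\Omega,\varrho,M,\eps)$.
\end{theorem}

\begin{corollary}[composite SA-NODE]\label{cor:sanode}
Suppose that $x(t)\in\Omega$ for all $t\ge0$. With the same reset times, one can choose from the data $x(\tau_0),\dots,x(\tau_k)$ an SA-NODE \eqref{eq:sanode} whose solution from $x(\tau_k)$ stays within $3\eps$ of $x$ on $[\tau_k,\tau_{k+1})$.
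\end{corollary}

Appendix~\ref{app:upper} proves both statements.

\subsection{Scope}
Theorem~\ref{thm:upper} counts observations and makes no claim on network width. Each step solves $2d$ linear programs of size polynomial in $T$. The observations are exact, and the cuts use about $m$ binary digits of each. The total number of digits is thus of order $T$, in agreement with the data-rate theorems. The result does not cover measurement noise of fixed size. It also differs from the literal statement of \cite[Problem~6.2]{LM}, which prescribes a crossing rule and a fixed bound on the weights.

\section{The lower bound}\label{sec:lower}

We prove a lower bound under three assumptions on the target. We then verify them for all chaotic planar systems and for examples in every dimension. Throughout, $d\ge2$ and $\|\cdot\|$ is the supremum norm on $\Omega_{\varrho+1}$. Polynomials and entire functions are real on $\R^d$, and $Z(p)\subset\C^d$ is the complex zero set of $p$. The positive constants $c,C,C_1,\kappa$ do not depend on $T$ or on the tracker.

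\subsection{Setting and assumptions}

\begin{assumption}[marked horseshoe]\label{asm:horse}
The field $f$ is interior. There are a compact set $\Lambda$, whose trajectories stay in the interior of $\Omega$, and $n_0\ge1$ such that:
\begin{enumerate}
\item[(i)] the sets $\Lambda,F\Lambda,\dots,F^{n_0-1}\Lambda$ are disjoint, and their union $\hat\Lambda$ is a hyperbolic invariant set of $F$;
\item[(ii)] $F^{n_0}|_\Lambda$ is conjugate to the full two-sided shift on a finite alphabet $S\sqcup\{*\}$ with $|S|\ge2$.
\end{enumerate}
\end{assumption}

Let $\Lambda_*\subset\Lambda$ be the set of points whose code has the symbol $*$ at position $0$ and nowhere else. Let $\nu$ be the measure on $\Lambda_*$ under which the other symbols are independent and uniform in $S$.

\begin{assumption}[little mass near algebraic sets]\label{asm:light}
There is $\alpha>0$ such that, for all $j\in\Z$, $k\ge1$, $s>0$ and all polynomials $p\ne0$ of degree at most $k$,
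\[
 \nu\{x:\dist(F^jx,Z(p))\le s\}\le Cks^\alpha .
\]
\end{assumption}

\begin{assumption}[peak functions of order $D$]\label{asm:peak}
Let $1<D\le d$. For every large $K$ there are points $z_1,\dots,z_K\in\Lambda_*$ and entire functions $\varphi_1,\dots,\varphi_K$ with
\[
 |\varphi_w(z_{w'})-\delta_{ww'}|\le K^{-2},\qquad \|\varphi_w\|\le\exp(CK^{1/D}),
\]
and with $|\varphi_w|\le2$ on the complex $K^{-C}$-neighborhood of $\Lambda_*$.
\end{assumption}

\subsection{Main theorem}
For a large integer $T$ set
\begin{equation}\label{eq:param}
\begin{gathered}
 \ell:=\lceil\log T\rceil,\qquad N:=\lfloor T^{D/(D+1)}(\log T)^{-7}\rfloor,\qquad m:=\ell^7N^{1/D},\\
 q:=4n_0\ell^3,\qquad n_1:=100N\ell,\qquad K:=2^{40}n_1 .
\end{gathered}
\end{equation}
This $m$ replaces that of Section~\ref{sec:upper}. We have $m\ge T^c$, $mN=o(T)$, $n_1q=o(T)$ and $K\le T$.

The multiples of $q$ in $[0,T]$ are the \emph{marked times}. A \emph{run} of a set $I$ of marked times is a maximal subset of $I$ made of consecutive marked times. The following five lemmas hold under Assumptions~\ref{asm:horse}--\ref{asm:peak} for all large $T$. The first one selects the trajectory, which is then kept fixed.

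\begin{lemma}[a trajectory in general position]\label{lem:orbit}
There are $x_0\in\Lambda$, labels $w_j\in\{1,\dots,K\}$ for the marked times $j$, and $\Gamma=C\ell^3$, such that the points $x_j=F^jx_0$, $0\le j\le T$, have these properties.
\begin{enumerate}
\item[(i)] The point $x_j$ lies in $\Lambda$ and has $*$ at position $0$ if and only if $j$ is marked. In that case $|x_j-z_{w_j}|\le Ce^{-\kappa\ell^2}$.
\item[(ii)] $|x_i-x_j|\ge e^{-\Gamma}$ for $i\ne j$.
\item[(iii)] If $1\le k\le T$ and $p$ has degree at most $k$, then $|p(x_j)|\ge e^{-\Gamma k}\|p\|$ for all but at most $\Gamma k^d$ indices $j$.
\item[(iv)] If $I$ is a set of at most $n_1$ marked times with at most $N$ runs, then at most $n_1/10$ elements of $I$ share their label with another element of $I$.
\end{enumerate}
\end{lemma}

\begin{lemma}[interpolation]\label{lem:interp}
Let $A\subset\{0,\dots,T\}$ with $|A|\le n_1q$. For each $j\in A$ there is a polynomial $\cL_j$ with $\cL_j(x_i)=\delta_{ij}$ for $i\in A$ and $\|\cL_j\|\le e^m$.
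\end{lemma}

These polynomials may be exponentially large on the rest of the orbit, which rules them out as controls. Let $I$ be a set of marked times. We call $j\in I$ \emph{free in $I$} if there is an entire function $\psi$ with
\begin{equation}\label{eq:free}
 \psi(x_i)=\delta_{ij}\ \ (i\in I),\qquad |\psi(x_i)|\le T/2\ \ (i\text{ marked}),\qquad \|\psi\|\le e^m .
\end{equation}

\begin{lemma}[few times fail to be free]\label{lem:free}
If $I$ has at most $n_1$ elements and at most $N$ runs, then at most $n_1/5$ of its elements are not free in $I$.
\end{lemma}

In the next two lemmas, $\cT\subset[0,T]$ is any set of at most $N$ real times that contains $0$.

\begin{lemma}[controls around the observations]\label{lem:control}
There are marked times $0=a_0<b_0<\dots<a_n<b_n$, with $n<N$ and $T':=b_n+T/(2N)\le T$, such that
\begin{equation}\label{eq:cover}
 \cT\cap[0,T']\subset[0,b_0]\cup\bigcup_{r=1}^n[a_r+1,b_r].
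\end{equation}
Let $A$ be the set of integers in $\bigcup_r[a_r,b_r]$. For each $j\in\{b_0,a_1,b_1,\dots,a_n,b_n\}$ there is an entire function $p_j$ with
\begin{equation}\label{eq:controls}
 p_j(x_i)=\delta_{ij}\ \ (i\in A),\qquad
 |p_j(x_i)|\le\begin{cases}T,& i\text{ marked},\\ e^{-m},& i\le T\text{ unmarked},\end{cases}
 \qquad \|p_j\|\le e^{C_1m}.
\end{equation}
\end{lemma}

\begin{lemma}[an invisible perturbation]\label{lem:invisible}
There is $\eps_0>0$, independent of $T$ and $\cT$, with the following property. There are a field $\tilde f\in\cA$ with $\sup|\tilde f-f|\le e^{-m}$, an integer $j<T$, and a solution $\tilde x:[0,j+1]\to\Omega$ of $\tilde f$, such that
\[
 \tilde x=x\ \text{ on }\cT\cap[0,j+1],\qquad |\tilde x(j)-x(j)|>2\eps_0 .
\]
\end{lemma}

\begin{theorem}[lower bound]\label{thm:lower}
Let Assumptions~\ref{asm:horse}--\ref{asm:peak} hold. There is $\eps_0>0$ such that, for every $\eta>0$ and all large $T$, some $x_0\in\Lambda$ has the following property. Every tracker that is $\eps_0$-accurate on $\{\tilde f\in\cA:\sup|\tilde f-f|\le\eta\}$ satisfies
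\[
 N(T)>T^{D/(D+1)}(\log T)^{-7}
\]
on the trajectory of $f$ from $x_0$.
\end{theorem}

The proofs occupy Appendices~\ref{app:orbit}--\ref{app:lower}. The mechanism is as follows. Observations fall in the intervals $[a_r,b_r]$, inside which the two trajectories coincide. A kick at $b_r$ cancels the unstable part of the drift accumulated over $[b_r,a_{r+1}]$, and a kick at $a_{r+1}$ cancels the stable part. By \eqref{eq:controls}, each kick disturbs the other gaps appreciably only at marked times, where hyperbolicity damps its effect on the endpoints. A last kick of size $e^{-Cm}$ at $b_n$ is left uncompensated. It reaches size $\eps_0$ within $O(m)$ steps, before the next reset.

\subsection{Verification of the assumptions}
The \emph{width} of a subset of $\R^d$ is the least thickness of a slab that contains it.

\begin{definition}[non-flat measure]
A compactly supported probability measure $\mu$ on $\R^d$ is \emph{non-flat} with constant $c\in(0,1)$ if there are nested finite Borel partitions $\cP_n$, $n\ge0$, of $\supp\mu$ into sets of positive measure with these properties. Each $Q\in\cP_n$ has diameter at most $2^{-n}/c$ and width at least $c2^{-n}$. Each $Q'\in\cP_{n+1}$ contained in $Q$ has $\mu(Q')\ge c\mu(Q)$.
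\end{definition}

\begin{lemma}[polynomials on non-flat sets]\label{lem:nonflat}
Let $\mu$ be non-flat with constant $c$. There are $C,\alpha>0$, depending only on $(d,c)$, such that every polynomial $p\ne0$ of degree at most $k$ satisfies
\begin{align}
 \mu\{x:\dist(x,Z(p))\le s\}&\le Cks^\alpha, && s>0,\label{eq:light}\\
 |p(z)|&\le\exp\bigl(Ck\dist(z,\supp\mu)^\alpha\bigr)\max_{\supp\mu}|p|, && z\in\C^d.\label{eq:markov}
\end{align}
\end{lemma}

We say that $f$ is \emph{chaotic in $\Omega$} if $F$ has positive topological entropy on a compact invariant set whose trajectories stay in the interior of $\Omega$.

\begin{proposition}[planar systems]\label{prop:plane}
If $d=2$ and $f$ is interior and chaotic in $\Omega$, then Assumptions~\ref{asm:horse}--\ref{asm:peak} hold with $D=2$.
\end{proposition}

\begin{proposition}[examples in every dimension]\label{prop:fat}
Let $d\ge2$, $1<D<d$ and $\varrho>0$. There are $\Omega$, $M$ and a field $f$, polynomial in $x$, that satisfies Assumptions~\ref{asm:horse}--\ref{asm:peak} with this $D$.
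\end{proposition}

Appendix~\ref{app:verify} proves these three statements. Combined with Theorems~\ref{thm:upper} and~\ref{thm:lower}, the two propositions give the following results directly.

\begin{theorem}[the two-thirds law]\label{thm:plane}
Let $d=2$ and let $f\in\cA$ be interior and chaotic in $\Omega$. Let $N_f^*(T)$ be the infimum, over trackers that are $\eps$-accurate on $\cA$, of the supremum of $N(T)$ over the admissible trajectories of $f$ on $[0,T]$. For every sufficiently small $\eps>0$ and all large $T$,
\[
 T^{2/3}(\log T)^{-7}\le N^*_f(T)\le C\,T^{2/3}.
\]
The same holds if accuracy is required only on a fixed neighborhood of $f$ in $\cA$.
\end{theorem}

\begin{corollary}[optimal exponent]\label{cor:sharp}
Let $d\ge2$ and $\beta<d/(d+1)$. There are a class $\cA$ and $\eps>0$ such that no $\eps$-accurate tracker satisfies $N(T)=O(T^\beta)$ uniformly over admissible trajectories.
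\end{corollary}

Theorem~\ref{thm:plane} applies, for instance, to the forced Duffing equation $\ddot x=x-x^3+a\cos(\pi t)$ for all small $a\neq0$, after a rescaling of time and with $\Omega$ and $M$ large. Melnikov's method gives a transverse homoclinic point \cite[\S4.5]{GH}.

\section{Conclusions and perspectives}\label{sec:concl}

\subsection{Conclusions}
When the resets also serve as training data, an unknown analytic system can be tracked uniformly in time with $O(T^{d/(d+1)})$ of them, and no smaller exponent works in general. For every chaotic forced oscillator in the plane, the worst-case count is $T^{2/3}$ up to logarithms.

The results have definite limits. The upper bound uses exact observations and known values of the period, $\varrho$ and $M$. The lower bound concerns a trajectory chosen for the given horizon, and the competing field is periodic in time.

\subsection{Perspectives}

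\begin{problem}[typical trajectories]
Does the two-thirds law hold for almost every trajectory of a planar hyperbolic attractor? Our trajectory is built to pass often near extremal interpolation nodes, and a typical one need not do so.
\end{problem}

\begin{problem}[autonomous targets]
Determine the exponent when the target is known to be autonomous. Poincar\'e maps have $d-1$ variables, which suggests $(d-1)/d$.
\end{problem}

\begin{problem}[logarithms]
Decide whether $N_f^*(T)\ge cT^{2/3}$ in Theorem~\ref{thm:plane}, and whether $T^{-2/3}N_f^*(T)$ converges.
\end{problem}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sanode}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bounds for the restarts form a geometric sum, so it suffices to treat one run of Algorithm~\ref{alg:cut}.

\emph{Step 1: accuracy.} We show by induction that $|x_j-y|\le r\le\eps_1$ at the start of step $j$. If this holds, then $x_j\in Q^*$, and the polydisc $|u|_\infty\le1$ lies within $3h\sqrt d<\varrho_1$ of $x_j$. The Taylor coefficients of $F$ in the variable $u$ are therefore bounded by $B$. Truncating the series gives a model $P_Q$, independent of $j$, with
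\[
 |F-P_Q|_\infty\le d\,2^{d-m}B=\gamma/2\qquad\text{on }Q^* .
\]
Every cut of $\cV_Q$ is made at a point of $Q^*$, so $P_Q$ is never removed. For any $P\in\cV_Q$,
\[
 |x_{j+1}-P(y)|\le|F(x_j)-P_Q(x_j)|+|P_Q(x_j)-P_Q(y)|+|P_Q(y)-P(y)|\le r^+ .
\]
This closes the induction in both branches.

If the record used at step $j$ was made at step $j'$, then $|x_j-x_{j'}|\le3\eps_1<\varrho_1$. By \eqref{eq:gronwall} and $|f|\le M$, the error on $[j,j+1)$ is at most $3L_0\eps_1+M/n_\eps\le\eps$. Only boundedly many cubes and cells are visited, so the records cost $O(1)$ resets. For the remaining count we may assume that $m$ is large.

\emph{Step 2: cuts caused by disagreement.} Suppose that $v_Q(y)>2dLr+\delta$. For some $i$, the linear functional $P\mapsto P_i(x_j)$ then maps $\cV_Q$ onto an interval of length greater than $\delta/d$.

Let $n=dm^d$ be the number of coefficients. If a linear functional maps a convex body in $\R^n$ onto an interval of length $w$, then the image of the uniform distribution has density at most $n/w$. Indeed, the body contains the two cones that join any level set to a maximizer and to a minimizer. The cut therefore multiplies the volume of $\cV_Q$ by at most $2dn\gamma/\delta\le2^{-m/4}$.

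The initial volume is $(4B)^n$. Changing each coefficient of $P_Q$ by at most $2^{-m}B$ changes each component on $Q^*$ by at most $2^{d-m}B\le\gamma/2$. Hence the volume never falls below $(2^{-m}B)^n$. Each cube thus undergoes at most $4n(m+2)/m\le12dm^d$ cuts of this kind.

\emph{Step 3: the other cuts.} At all other steps, $r^+\le3dLr+C\delta$. Each cut sets $r=0$, so at least $cm$ steps pass between a cut, or the start, and a following cut caused only by $r^+>\eps_1$. Altogether $N(T)\le C(1+m^d+T/m)\le CT^{d/(d+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sanode}]
The windows are finite because of the restarts. On each window, choose an SA-NODE whose solution from $x(\tau_k)$ stays within $2\eps$ of $\hat x$. This condition involves only data available at time $\tau_k$, and it gives error at most $3\eps$. Such a network exists because $|x-\hat x|\le\eps$ and because SA-NODEs approximate, uniformly on bounded time intervals, the solutions of any continuous field that is uniformly Lipschitz in $x$ \cite{LLLZ}. We apply this to a cutoff of $f$.
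\end{proof}

\subsection{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}
We choose the code $\omega$ of $x_0$ at random. At each position $i\in4\ell^3\Z$, draw an independent uniform label $w$, and copy the central word of $z_w$ into the block $[i-\ell^2,i+\ell^2]$. All other symbols are independent and uniform in $S$. Points of $\Lambda$ whose codes agree on $[-n,n]$ are within $Ce^{-\kappa n}$ of each other, so (i) always holds. We show that (ii)--(iv) hold with probability tending to one.

For $j=n_0i+b$ with $0\le b<n_0$, the \emph{address} of $x_j$ is the pair $(b,\omega|_{[i-\ell^3,i+\ell^3]})$. Every point of $\hat\Lambda$ has an address in the same way, and there are at most $e^{C\ell^3}$ addresses. Points with the same address are within $s_0:=Ce^{-\kappa\ell^3}$ of each other. Points with different addresses are at least $e^{-C\ell^3}$ apart, because $F^{\pm1}$ are Lipschitz on $\hat\Lambda$. An address meets at most one copied block, and addresses at times mutually at least $q$ apart are independent.

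\emph{Property} (ii). Condition on the labels and reveal the other symbols from left to right. If two addresses coincide, then each of at least $\ell^3$ random symbols in the later one equals a specified earlier symbol. A union bound gives failure probability at most $(T+1)^22^{-\ell^3}$.

\emph{Property} (iv). Fix $I$. If more than $n_1/10$ elements share a label, then more than $n_1/20$ repeat the label of an earlier element. This has probability at most $2^{n_1}(n_1/K)^{n_1/20}=2^{-n_1}$. There are at most $(T+2)^{2N}\le e^{3N\ell}$ sets $I$, and $n_1=100N\ell$.

\emph{Property} (iii). Let $p\ne0$ have degree at most $k$. Factoring $p$ on complex lines through a point $y\notin Z(p)$ gives
\begin{equation}\label{eq:lines}
 |p(z)|\le\Bigl(1+\frac{|z-y|}{\dist(y,Z(p))}\Bigr)^k|p(y)| .
\end{equation}
Choose one point $y$ for each address, and put $s:=C_ds_0$ with a large dimensional constant $C_d$. Call the address \emph{bad for $p$} if the mean of $|p|^2$ over the complex ball $B(y,s)$ exceeds $2|p(y)|^2$.

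If the address is not bad, the sub-mean inequality and Cauchy's estimate show that $p$ has no zero in $B(y,2s_0)$. By \eqref{eq:lines}, $|p|\ge e^{-Ck\ell^3}\|p\|$ at every point with this address. So it suffices to count the times with a bad address.

If the address is bad, then $\dist(y,Z(p))\le4ks$ by \eqref{eq:lines}, since $(1+\frac1{4k})^{2k}<2$. All points with this address are then within $5ks$ of $Z(p)$. Let $j'$ be a multiple of $q$ nearest to $j$. The law of the address of $x_j$ is at most $|S|^{2\ell^2}$ times its law when $x_{j'}$ is distributed according to $\nu$. By Assumption~\ref{asm:light} and $k\le T$, this address is bad with probability at most
\[
 C|S|^{2\ell^2}k(5ks)^\alpha\le e^{-c\ell^3}.
\]
Any $nq$ integer times include $n$ that are mutually at least $q$ apart. For a fixed set of bad addresses, the probability of $nq$ bad times is therefore at most $(T+1)^ne^{-c\ell^3n}$.

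Badness of an address is the positivity of a quadratic form in the real coefficients of $p$. A family of $R$ real quadratic polynomials in $r\le R$ variables has at most $(CR)^r$ sign patterns in $\{-,0,+\}^R$ \cite{Warren,PR}. As $p$ varies, at most $\exp(C\ell^3k^d)$ sets of bad addresses occur. Take $n=C'k^d$ with $C'$ a large integer, and sum over these sets and over $k$. This proves (iii), once the constant in $\Gamma$ is large enough. \qed

\subsection{Proofs of Lemmas~\ref{lem:interp}, \ref{lem:free} and~\ref{lem:control}}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We build $\cL_j$ as a product of factors equal to $1$ at $x_j$. Let $A'\subset A\setminus\{j\}$ be the set of indices not yet treated. While $|A'|>\Gamma$, let $k\ge1$ be the largest integer with $\Gamma k^d<|A'|$. By Lemma~\ref{lem:orbit}(iii),
\[
 \|p\|\le e^{\Gamma k}\max_{i\in A'}|p(x_i)|\qquad\text{if }\deg p\le k .
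\]
Let $V$ be the space of these polynomials that vanish at $x_j$. Then $\dim V\ge k^d/d!\ge c|A'|/\Gamma$. Choose $\dim V$ indices of $A'$ that maximize the modulus of the Vandermonde determinant of $V$. The maximum is positive by the display. By Cramer's rule, the associated Lagrange basis of $V$ is bounded by $1$ at the points indexed by $A'$, hence by $e^{\Gamma k}$ in norm.

One minus the sum of this basis equals $1$ at $x_j$, vanishes at the chosen points, and has norm at most $e^{2\Gamma k}$. We take it as a factor and remove the chosen indices from $A'$.

Each round multiplies $|A'|$ by at most $1-c/\Gamma$, so the degrees $k$ sum to at most $C\Gamma(|A|/\Gamma)^{1/d}$. At most $\Gamma$ indices remain. By Lemma~\ref{lem:orbit}(ii), each is handled by an affine factor of norm at most $Ce^\Gamma$. Since $d\ge2$ and $D\le d$,
\[
 \log\|\cL_j\|\le C\Gamma^2\bigl(1+(|A|/\Gamma)^{1/d}\bigr)\le C\ell^6(N\ell)^{1/d}\le m. \qedhere
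\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
By Lemma~\ref{lem:orbit}(i), Assumption~\ref{asm:peak} and Cauchy's estimate,
\[
 |\varphi_w(x_i)-\delta_{ww_i}|\le2K^{-2}\qquad\text{for all $w$ and all marked }i .
\]
Let $I'\subset I$ consist of the elements whose label occurs only once in $I$, so that $|I\setminus I'|\le n_1/10$. Inverting the nearly identical matrix $(\varphi_{w_j}(x_i))_{i,j\in I'}$ gives functions $\psi_j$, $j\in I'$, with $\psi_j(x_i)=\delta_{ij}$ for $i\in I'$. Each is a combination of the $\varphi_w$ whose coefficients have $\ell^1$ norm at most $2$. In particular $|\psi_j(x_i)|\le4$ for all marked $i$.

The vectors $V_j:=(\psi_j(x_i))_{i\in I\setminus I'}$ span a space of dimension at most $n_1/10$. Choose among them a basis $(V_i)_{i\in I''}$ of maximal volume. By Cramer's rule, $V_j=\sum_{i\in I''}c_{ji}V_i$ with $|c_{ji}|\le1$. For $j\in I'\setminus I''$ put
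\[
 \psi:=\psi_j\cdot\Bigl(\psi_j-\sum_{i\in I''}c_{ji}\psi_i\Bigr).
\]
Both factors equal $1$ at $x_j$. The first vanishes at the other points of $I'$, and the second at the points of $I\setminus I'$. Moreover $|\psi|\le16(n_1+1)\le T/2$ at marked points, and $\|\psi\|\le T\exp(CK^{1/D})\le e^m$. So every $j\in I'\setminus I''$ is free.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
\emph{Step 1: the intervals.} Start with the set $I$ of marked times within $2q$ of $\cT$. It has at most $5N$ elements and at most $N$ runs, each with at least two elements. Whenever a marked time outside $I$ is adjacent to an element that is not free in $I$, add it to $I$.

An addition does not increase the number of runs. An element that is not free remains so when $I$ grows, and it causes at most two additions. As long as $|I|\le n_1$, Lemma~\ref{lem:free} therefore gives $|I|\le5N+2n_1/5<n_1-1$. So the process stops with $|I|<n_1$. At that point, every element of $I$ adjacent to a marked time outside $I$ is free.

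At least $T/(2q)$ marked times lie outside $I$. Since $0\in I$, they form at most $N$ blocks of consecutive marked times. One block has at least $T/(2qN)$ elements. Let $a_r<b_r$, $0\le r\le n$, be the endpoints of the runs that precede it. Then $T'\le T$, and \eqref{eq:cover} follows from the initial choice of $I$. All these endpoints, except possibly $a_0$, are free.

\emph{Step 2: the functions.} By Lemma~\ref{lem:orbit}(i), the marked and the unmarked points lie in two fixed disjoint compact sets. Convolve the indicator of a small real neighborhood of the first set with a Gaussian of variance $c/m$. For small $c$, the result is an entire function $\chi$ with $\|\chi\|\le e^{Cm}$ that is within $e^{-4m}$ of $1$ at marked points and of $0$ at unmarked points.

We have $|A|\le n_1q$, so Lemma~\ref{lem:interp} applies. For a free endpoint $j$, take $\psi$ from \eqref{eq:free} and set
\[
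 p_j:=\chi\psi-\sum_{i\in A}\bigl(\chi(x_i)\psi(x_i)-\delta_{ij}\bigr)\cL_i .
\]
Every marked element of $A$ belongs to $I$, so each coefficient in the sum is at most $e^{-3m}$ in modulus. The sum has norm at most $Te^{-2m}$, and \eqref{eq:controls} follows.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:invisible} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
\emph{Step 1: kicks are generated by fields.} Let $g:\C^d\to\C^d$ be entire with $\|g\|$ small. Since $f$ is interior, there is a fixed $\tau\in(0,1)$ such that $\Phi_t^{\pm1}$, $0\le t\le\tau$, are holomorphic and close to the identity on a fixed neighborhood of $\overline{\Omega_\varrho}$. Let $\beta$ be a smooth function equal to $0$ near $0$ and to $1$ on $[\tau,1]$, and put
\[
 \Psi_t:=\Phi_t\circ(\id+\beta(t)g).
\]
Define $\tilde f:=\partial_t\Psi_t\circ\Psi_t^{-1}$ for $t\in[0,\tau]$ and $\tilde f:=f$ for $t\in[\tau,1]$, and extend periodically. Then $\sup|\tilde f-f|\le C\|g\|$, so $\tilde f\in\cA$. The flow of $\tilde f$ over one period is $\Psi_t$. In particular, its stroboscopic map is $F\circ(\id+g)$, and its solution from a zero of $g$ coincides with that of $f$ for a whole period.

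\emph{Step 2: exact matching.} Write $E^s\oplus E^u$ for the hyperbolic splitting and $\pi^s,\pi^u$ for its projections. Put $\sigma:=e^{-(C_1+2)m}$, and fix $v\in E^u(x_{b_n})$ with $|v|=\sigma$.

The unknowns are vectors $\zeta_j\in\R^d$, indexed by the integers of the gaps $[b_r,a_{r+1}]$, $r<n$. They range over the compact convex set $\mathcal X$ defined by $|\zeta_j|\le T^3\sigma$ for all $j$, and $|\zeta_j|\le\sigma$ at the endpoints of the gaps. To $\zeta\in\mathcal X$ associate
\[
 g:=p_{b_n}v+\sum_{r<n}\bigl(p_{b_r}\zeta_{b_r}-p_{a_{r+1}}\zeta_{a_{r+1}}\bigr).
\]
There are at most $2N\le T$ terms, so \eqref{eq:controls} gives
\begin{equation}\label{eq:gbounds}
 \|g\|\le Te^{-2m},\qquad
 |g(x_i)|\le\begin{cases}T^2\sigma,& i\text{ marked},\\ Te^{-m}\sigma,& i\text{ unmarked}.\end{cases}
\end{equation}
On a gap $[b,a]$, for $b\le j<a$, define
\begin{align*}
 e_{j+1}:={}&\bigl[F(x_j+\zeta_j)-x_{j+1}-\dF(x_j)\zeta_j\bigr]\\
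 &+\bigl[g(F(x_j+\zeta_j))-g(x_{j+1})\bigr]+\mathbf 1_{\{j+1<a\}}\,g(x_{j+1}).
\end{align*}
For $b\le j\le a$ put
\[
 \zeta'_j:=\sum_{b<i\le j}\dF^{\,j-i}(x_i)\pi^se_i-\sum_{j<i\le a}\dF^{\,j-i}(x_i)\pi^ue_i .
\]
Then $\zeta'_{j+1}=\dF(x_j)\zeta'_j+e_{j+1}$, and hyperbolicity gives $|\zeta'_j|\le C\sum_ie^{-\kappa|j-i|}|e_i|$.

The two brackets are bounded by $C|\zeta_j|^2+C\|g\||\zeta_j|\le CT^6e^{-2m}\sigma$. Hence $|e_i|\le\sigma/T$, except at the marked times strictly inside the gap, where $|e_i|\le2T^2\sigma$. Those times are at distance at least $q$ from both endpoints. It follows that $|\zeta'_j|\le CT^2\sigma$ throughout the gap, and that
\[
 |\zeta'_b|,\ |\zeta'_a|\le C\bigl(T^{-1}+T^2e^{-\kappa q}\bigr)\sigma\le\sigma .
\]
So $\zeta\mapsto\zeta'$ maps $\mathcal X$ continuously into itself. By Brouwer's theorem it has a fixed point. We keep this $\zeta$, its $g$, and the field $\tilde f$ of Step~1. Note that $\sup|\tilde f-f|\le e^{-m}$.

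On each gap $g(x_b)=\zeta_b$ and $g(x_a)=-\zeta_a$. The recursion for $\zeta$ thus reads
\[
 (\id+g)(x_b)=x_b+\zeta_b,\qquad
 (\id+g)\bigl(F(x_j+\zeta_j)\bigr)=\begin{cases}x_{j+1}+\zeta_{j+1},& j+1<a,\\ x_a,& j+1=a.\end{cases}
\]
Also $g(x_i)=0$ for all $i\in A$ other than $b_0,a_1,\dots,b_n$. Let $\tilde x$ be the solution of $\tilde f$ from $x_0$. By induction on $r$, it equals $x$ on $[0,b_0]$ and on each $[a_r+1,b_r]$, and it is within $o(1)$ of $x$ in between. By \eqref{eq:cover}, it matches every observation in $[0,T']$.

\emph{Step 3: departure.} For $j\ge b_n$ put $\xi_j:=(\id+g)(\tilde x(j))-x_j$, so that $\xi_{b_n}=v$. While $|\xi_j|\le3\eps_0$ and $j<T$,
\begin{equation}\label{eq:depart}
 |\xi_{j+1}-\dF(x_j)\xi_j|\le C(\eps_0+\|g\|)|\xi_j|+|g(x_{j+1})| .
\end{equation}
Let $|\xi|_*$ be the maximum of adapted norms of $\pi^u\xi$ and $\pi^s\xi$, in which $\dF$ expands $E^u$ by at least $e^\kappa$ and contracts $E^s$. We claim that the unstable component realizes this maximum for $\xi_j$, and that $|\xi_j|_*\ge e^{\kappa(j-b_n)/2}|v|_*$.

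Assume the claim at time $j$. If $j+1$ is marked, then $j+1-b_n\ge q$. So in both cases of \eqref{eq:gbounds} we have $|g(x_{j+1})|=o(|\xi_j|_*)$ as $T\to\infty$. The right side of \eqref{eq:depart} is then at most $(C\eps_0+o(1))|\xi_j|_*$. For small fixed $\eps_0$, the new unstable component is at least $e^{\kappa/2}|\xi_j|_*$ and the new stable component is at most that. This proves the claim.

Consequently there is a first $j\le b_n+Cm$ with $|\xi_j|>3\eps_0$, and $|\xi_j|\le C\eps_0$. Since $mN=o(T)$, we have $j+1\le T'$. For small $\eps_0$, the solution $\tilde x$ stays in $\Omega$ on $[0,j+1]$. Finally $|\tilde x(j)-x_j|\ge|\xi_j|-\|g\|>2\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x_0$ from Lemma~\ref{lem:orbit}, with $T$ so large that $e^{-m}\le\eta$. Suppose that a tracker makes at most $N$ resets on this trajectory in $[0,T]$, and let $\cT$ be the set of their times. Apply Lemma~\ref{lem:invisible}. By induction on the resets, the tracker chooses the same times and receives the same data on $\tilde x$ as on $x$, up to time $j+1$. It therefore makes the same prediction at time $j$. This prediction cannot be within $\eps_0$ of both $x(j)$ and $\tilde x(j)$.
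\end{proof}

\subsection{Proofs of Lemma~\ref{lem:nonflat} and Propositions~\ref{prop:plane} and~\ref{prop:fat}}\label{app:verify}

\begin{proof}[Proof of Lemma~\ref{lem:nonflat}]
Let $U(y,s)$ be the supremum of $\log|p|$ on the complex ball $B(y,s)$, and let
\[
 \cN(y,s):=U(y,2s)-U(y,s)
\]
be the doubling index. By the three circles theorem, $U$ is convex in $\log s$. So $\cN$ is nondecreasing in $s$, and $\cN\le k\log2$.

\emph{Step 1: the index drops somewhere.} We claim that there are $J\in\mathbb N$ and $\theta<1$, depending only on $(d,c)$, with this property. Every $Q\subset\R^d$ of diameter at most $r/c$ and width at least $cr$ contains a point $y$ such that
\begin{equation}\label{eq:drop}
 \cN(y',2^{-J}r)\le\theta\,\cN(y',2^Jr)\qquad\text{whenever }|y'-y|\le2^{-J}r/c .
\end{equation}
Suppose that this fails for every $J$ with $\theta=1-1/J$, for some $p$ and $Q$ depending on $J$. Normalize $r=1$ and $0\in Q$. By the width bound, $Q$ contains $d+1$ points, each at distance at least $c/3$ from the affine span of the preceding ones. Near them are points $y'_0,\dots,y'_d$ that violate \eqref{eq:drop}. Along a subsequence these converge to affinely independent points $y_0,\dots,y_d$. We may assume that $\cN(y'_i,2^J)$ is smallest for $i=0$. It is positive because the violation is strict. Put
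\[
 u_J:=\frac{\log2}{\cN(y'_0,2^J)}\bigl(\log|p|-U(y'_0,1)\bigr).
\]
By convexity, $u_J(z)\le\log^+|z-y'_0|$ for $|z-y'_0|\le2^J$, and $u_J(z)\le C+\theta\log|z-y'_i|$ for $2^{1-J}\le|z-y'_i|\le1$.

A sequence of plurisubharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[\S3.2]{Hormander}. Here the supremum of $u_J$ on $B(y_0',1)$ is $0$. We obtain a plurisubharmonic limit $u\not\equiv-\infty$ with
\[
 u(z)\le C+\log|z-y_i|\qquad\text{for all }z\in\C^d,\ 0\le i\le d .
\]
For $w\in\C^d$, the function $t\mapsto u(y_i+tw)-\log|t|$ is subharmonic and bounded above on $\C\setminus\{0\}$, or identically $-\infty$. In both cases it is constant. So the homothety of center $y_i$ and ratio $t$ adds $\log|t|$ to $u$. Composing it with the homothety of center $y_0$ and ratio $1/t$ shows that $u$ is invariant under translation by $(1/t-1)(y_i-y_0)$. These translations generate $\C^d$, so $u$ is constant. This contradicts the last display and proves the claim.

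\emph{Step 2: averaging.} Fix $Q\in\cP_n$. For $l\ge0$, apply Step~1 to each element of $\cP_{n+(2l+1)J}$ contained in $Q$. It contains an element of $\cP_{n+(2l+2)J}$, of relative measure at least $c^J$, on which
\[
 \cN(\cdot,2^{-n-(2l+2)J})\le\theta\,\cN(\cdot,2^{-n-2lJ}).
\]
Elsewhere the same inequality holds with $1$ in place of $\theta$. By successive conditioning, the product of the first $l$ factors has mean at most $(1-c^J(1-\theta))^l$. Since $U(y,s)-\log|p(y)|=\sum_{i\ge1}\cN(y,2^{-i}s)$, there is $\alpha>0$ such that for all $i\ge0$,
\begin{equation}\label{eq:average}
 \frac1{\mu(Q)}\int_Q\bigl(U(y,2^{-n-i})-\log|p(y)|\bigr)\,d\mu(y)\le C2^{-\alpha i}\sup_{y\in Q}\cN(y,2^{-n}).
\end{equation}

\emph{Step 3: conclusion.} If $\dist(y,Z(p))\le s/2$, the Schwarz lemma gives $U(y,s)-\log|p(y)|\ge\log2$. So \eqref{eq:average} with $n=0$ and Markov's inequality prove \eqref{eq:light}.

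In particular $p$ does not vanish identically on $\supp\mu$, and we normalize $\max_{\supp\mu}|p|=1$. Let $x\in Q\in\cP_n$ and $s:=2^{-n}/c$. For $y\in Q$ we have $B(x,s)\subset B(y,2s)$ and $B(y,4s)\subset B(x,8s)$. Hence
\[
 \cN(y,2s)\le E:=U(x,8s)-U(x,s).
\]
By \eqref{eq:average} with $i=0$, some $y\in Q$ has $U(y,2^{-n})\le CE$. After boundedly many doublings, $U(x,s)\le U(y,2s)\le CE$. For $n=0$ this gives $U(x,1/c)\le Ck$. For general $n$ it gives $U(x,s)\le\frac C{C+1}U(x,8s)$. Iterating, and decreasing $\alpha$ if needed, we get $U(x,s)\le Cks^\alpha$ for $s\le1/c$. For larger $s$ the same bound follows from $\cN\le k\log 2$. This is \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
\emph{Step 1: the horseshoe.} Cutting off $f$ outside $\Omega$, we may regard $F$ as a smooth diffeomorphism of a torus. By the variational principle, the given invariant set carries an ergodic measure of positive entropy. We use Katok's theorem \cite{Katok}, \cite[Supplement]{KH} in the following form. For a $C^2$ diffeomorphism of a compact surface, every neighborhood of the support of such a measure contains a hyperbolic set on which the map is conjugate to an irreducible subshift of finite type with positive entropy.

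Choose a state of this subshift and two distinct first-return loops $\mathsf a,\mathsf b$ at it. The three words
\[
 \mathsf{aababbb},\qquad\mathsf{aabbabb},\qquad\mathsf{aabbbab}
\]
have the same length $n_0$. In a bi-infinite concatenation of them, $\mathsf{aa}$ occurs exactly at the beginnings of the words. The concatenations with a word beginning at position $0$ therefore form a set $\Lambda$ as in Assumption~\ref{asm:horse}, with $|S|=2$.

\emph{Step 2: non-flatness.} We show that the images of $\nu$ under $F^j$, $j\in\Z$, are non-flat with a common constant. Each set $F^b\Lambda$ is a horseshoe for $G:=F^{n_0}$. So it suffices to treat, uniformly in $i$, the measure $\nu_i$ that has $*$ at position $i$ and independent uniform symbols of $S$ elsewhere.

Put $\lambda_k^u(x):=\|\mathrm DG^k|_{E^u(x)}\|^{-1}$ and $\lambda_k^s(x):=\|\mathrm DG^{-k}|_{E^s(x)}\|^{-1}$, with operator norms. We use the bounded distortion estimates for surface horseshoes \cite[Chapter~4]{PT}:
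\begin{itemize}
\item Up to bounded factors, $\lambda^u_k(x)$ depends only on the symbols at positions $0,\dots,k$, and $\lambda^s_k(x)$ only on those at $-k,\dots,0$.
\item The cylinder of $x$ on $[-k_-,k_+]$ has diameter at most $C(\lambda^s_{k_-}(x)+\lambda^u_{k_+}(x))$.
\item For large $k$, changing the symbol at position $k$ moves $x$ along its local unstable curve by a distance comparable to $\lambda^u_k(x)$. The same holds for position $-k$, the stable curve and $\lambda^s_k(x)$.
\end{itemize}
Replace $\lambda^u_k$ and $\lambda^s_k$ by their suprema over the corresponding words. Let $k_+$ and $k_-$ be the first indices at which they fall below $2^{-n}$. Let $\cP_n$ be the partition of $\supp\nu_i$ into the cylinders on $[-k_-,k_+]$.

These partitions are nested, and their elements have diameter $O(2^{-n})$. Passing from $n$ to $n+1$ fixes boundedly many more symbols, so the ratios of measures are bounded below. Take $x$ in an element of $\cP_n$, and change the first symbol other than $*$ beyond either end of the cylinder. The two new points lie in the same element. With $x$ they form a triangle that has two sides comparable to $2^{-n}$, along uniformly transverse curves. This gives the width bound for large $n$. For bounded $n$ it follows by inclusion. Now \eqref{eq:light} gives Assumption~\ref{asm:light}.

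\emph{Step 3: peak functions.} Choose $k\le CK^{1/2}$ so that the polynomials of degree at most $k$ form a space of dimension at least $K$. By \eqref{eq:light}, no nonzero polynomial vanishes on $\Lambda_*=\supp\nu$. Take Fekete points, that is, points of $\Lambda_*$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $\Lambda_*$. By \eqref{eq:markov}, they are bounded by $2$ on its complex $K^{-C}$-neighborhood, and their norms are at most $e^{Ck}$. Any $K$ of them satisfy Assumption~\ref{asm:peak} with $D=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
\emph{Step 1: a thick horseshoe.} Let $b$ be a large integer and $R:=b^{d-1}$. Choose $R+1$ disjoint closed intervals $I_a\subset(0,1)$ of length $1/(4R)$, and $R+1$ disjoint closed cubes $Q_a\subset(0,1)^{d-1}$ of side $1/(4b)$. Map $I_a\times[0,1]^{d-1}$ onto $[0,1]\times Q_a$ by an affine map with positive diagonal linear part.

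These maps, on small neighborhoods of the boxes, extend to the end of a compactly supported smooth isotopy. Indeed, one shrinks the boxes, moves them one at a time, which is possible since $d\ge2$, and expands them. We take the isotopy stationary near its endpoints, so that its field extends periodically. The resulting map has a linear horseshoe on $R+1$ symbols, one of which we call $*$.

Let $\Omega$ be a large ball. Approximate the field near $\Omega$, in $C^1$ with respect to $x$, by a periodic field $f$ that is polynomial in $x$, and take $M$ large. By the structural stability of hyperbolic sets \cite{KH}, Assumption~\ref{asm:horse} holds with $n_0=1$. Near $\Lambda$, the derivatives of $F$ and $F^{-1}$ are bounded by $5R$ and $5b$.

Two points of $\Lambda$ at distance at most $s$ therefore share $\log(1/s)/\log(5R)-C$ future symbols and $\log(1/s)/\log(5b)-C$ past symbols. So the image $\nu^j$ of $\nu$ under $F^j$ satisfies, uniformly in $j$,
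\begin{equation}\label{eq:frostman}
 \nu^j(B(x,s))\le Cs^{D'},\qquad D':=\frac{\log R}{\log5R}+\frac{\log R}{\log5b}.
\end{equation}
As $b\to\infty$, $D'\to d$.

\emph{Step 2: the other two assumptions.} Normalized Lebesgue measure on $[-1,2]^d$ is non-flat. Let $\alpha_0$ be its exponent in \eqref{eq:light}, and choose $b$ with $D'>\max\{D,d-\alpha_0\}$. For $s\le\frac12$, a volume comparison shows that the points of $\Lambda$ within $s$ of $Z(p)$ are covered by $Cks^{\alpha_0-d}$ balls of radius $s$. By \eqref{eq:frostman}, Assumption~\ref{asm:light} holds with $\alpha=\alpha_0-d+D'$.

By \eqref{eq:frostman} again, $\Lambda_*$ contains $K$ points $z_w$ at mutual distance at least $s:=cK^{-1/D'}$. With $\operatorname{sinc}t:=(\sin t)/t$, put
\[
 \varphi_w(x):=\prod_{i=1}^d\operatorname{sinc}\Bigl(\frac{2\sqrt d\,(x-z_w)_i}{s}\Bigr)^{\lceil2\log_2K\rceil}.
\]
Then $\varphi_w(z_w)=1$ and $|\varphi_w(z_{w'})|\le K^{-2}$ for $w'\ne w$. Moreover $|\varphi_w(z)|\le\exp(Cs^{-1}|\operatorname{Im}z|\log K)$. Since $D<D'$, Assumption~\ref{asm:peak} follows.
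\end{proof}

\end{document}
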